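# A large parameter is costly only on undershooting steps: the Newton-based DY–DL hybrid conjugate gradient method on smooth strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Hamel, Benrabia, Ghiat and Guebbai combined the Dai–Yuan (DY) and Dai–Liao (DL) methods so as to imitate the Newton direction. They observed that, with a large DL parameter $t$, the hybrid is faster than both parents. We determine what $t$ costs on $L$-smooth, $\mu$-strongly convex functions under the strong Wolfe line search with constants $0<\delta<\sigma<1/2$. The sharp threshold for descent is $t=(\sqrt L-\sqrt\mu)^2/4$. For $L\ge1$ and $t\ge L/2$, we prove a rate in which $t$ appears only at the steps that stop short of the line minimizer. If a fixed fraction of the steps reach or pass it, the method needs $O((L/\mu)\log(1/\varepsilon))$ iterations, without restarts and uniformly in $t$. For $\delta\le1/4$, we show that neither parent has this property. We also show that, when all steps may stop short, the worst asymptotic factor of the hybrid on $C^2$ functions is $1-(1+\sigma)\mu/(\sigma t)+o(1/t)$ as $t\to\infty$.

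**Keywords** Unconstrained optimization · Hybrid conjugate gradient method · Dai–Liao parameter · Inexact line search · Convergence rate

**Mathematics Subject Classification** 90C25 · 90C30 · 90C60 · 65K05

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}f(x),$$

where $f$ has gradient $g$ and finite infimum $f^*$. For $0\le\mu<L$, let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. When $\mu>0$ we write $\kappa=L/\mu$. A conjugate gradient method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{1}$$

Throughout, $\alpha_k>0$ satisfies the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |\rho_k|\le\sigma,\qquad\text{where }\ \rho_k=\frac{g_{k+1}^Td_k}{g_k^Td_k}, \tag{2}$$

and $0<\delta<\sigma<\frac12$. We say that step $k$ *undershoots* if $\rho_k>0$, and that it *overshoots* if $\rho_k\le0$.

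With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the two formulas of interest are

$$\beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}\quad\text{(Dai and Yuan [1])},\qquad \beta_k^{DL}(t)=\frac{g_{k+1}^T(y_k-ts_k)}{d_k^Ty_k}\quad\text{(Dai and Liao [2])}.$$

The value $t=0$ gives the Hestenes–Stiefel formula $\beta_k^{HS}$, and $t=1$ gives Perry's formula [3].

Andrei [4] proposed to choose the weight in a convex combination of two formulas by matching the Newton direction. Hamel, Benrabia, Ghiat and Guebbai [5] applied this idea to DY and DL with $t>1$, and called the result HBGG. In their tests the largest value tried, $t=300$, was the best, and the hybrid outperformed both parents. Their analysis gives no rate and does not distinguish between values of $t>1$. This leads to our question: *what does a large $t$ cost the hybrid, and is the hybrid provably better than both parents?*

Several earlier results are related. Powell [6] showed that the Fletcher–Reeves method, which equals DY under exact line search, can keep a bad direction forever on $\|x\|^2$. Gilbert and Nocedal [7] formalized the ability of other formulas to recover from such a direction. Hager and Zhang [8] and Babaie-Kafaki and Ghanbari [9] found adaptive DL parameters that ensure descent. Complexity bounds are known for methods with restart tests [10] or with auxiliary accelerated gradient steps [11]. For the plain recurrence (1), the best explicit bound that we know in the literature is due to Das Gupta, Freund, Sun and Taylor [12]. It has order $\kappa^2\log(1/\varepsilon)$ and concerns the Polak–Ribière–Polyak method with exact line search.

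Our main estimate is the following. If $f\in\mathcal F_{\mu,L}$, $\mu>0$, $L\ge1$ and $t\ge L/2$, then every run of HBGG satisfies

$$f(x_N)-f^*\le 2\,(f(x_0)-f^*)\exp\Big(-\frac{\delta\mu}{12}\sum_{k<N}\frac1{\max\{L,\ t\rho_k\}}\Big).$$

The line search error $\rho_k$ enters with its sign. Each overshooting step therefore contributes progress of order $1/\kappa$, however large $t$ is.

In Sect. 2 we write the hybrid as a median and find its descent threshold. In Sect. 3 we prove the rate. In Sect. 4 we find the exact leading dependence on $t$ and separate the hybrid from its parents. Sect. 5 concludes.

## 2 The hybrid method and its descent property

In [5] the parameter is $(1-\theta_k)\beta_k^{DL}(t)+\theta_k\beta_k^{DY}$, where $\theta_k$ is the projection onto $[0,1]$ of

$$\frac{(t-1)\,g_{k+1}^Ts_k}{g_{k+1}^T(g_k+ts_k)}=\frac{\beta_k^{DL}(1)-\beta_k^{DL}(t)}{\beta_k^{DY}-\beta_k^{DL}(t)}.$$

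If the denominator vanishes, the two parents coincide. In all cases the rule projects $\beta_k^{DL}(1)$ onto the segment between the parents, so

$$\beta_k^{HBGG}=\operatorname{median}\{\beta_k^{DY},\ \beta_k^{DL}(1),\ \beta_k^{DL}(t)\}. \tag{3}$$

We also allow $t=\infty$, by taking the limit in (3) and using the convention $\infty\cdot0=0$.

**Algorithm 1** (HBGG, with $1<t\le\infty$)

1. Choose $x_0$. Set $d_0=-g_0$ and $k=0$.
2. Stop if $g_k=0$. Otherwise find $\alpha_k$ satisfying (2).
3. Compute $x_{k+1}$ and $d_{k+1}$ from (1) and (3), increase $k$, and return to step 2.

Our bounds are trivial once a gradient vanishes, so we assume that this has not happened. For a descent direction $d_k$ put

$$p_k=-g_k^Td_k,\qquad u_k=d_k/p_k,\qquad U_k=\|u_k\|^2,\qquad \ell_k=\alpha_kp_k.$$

When discussing one step we drop the index $k$ and write

$$g=g_{k+1},\qquad G=\|g\|^2,\qquad r=1-\rho\in(\tfrac12,\tfrac32),\qquad B=\beta_kp_k.$$

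Then $s=\ell u$, $g^Tu=-\rho$ and $y^Tu=r$. Hence

$$d_{k+1}=-g+Bu,\qquad p_{k+1}=G+\rho B. \tag{4}$$

The values of $B$ for DY, and for DL with parameter $\nu$, are

$$B^{DY}=\frac Gr,\qquad B(\nu)=\frac{g^Ty+\nu\rho\ell}{r}. \tag{5}$$

The corresponding values of $p_{k+1}$ are $G/r$ and

$$P(\nu)=G-\frac{(g^Ty)(g^Ts)}{s^Ty}+\nu\frac{(g^Ts)^2}{s^Ty}\ \ge\ \Big(1-\frac{\|y\|^2}{4\nu\,s^Ty}\Big)G\qquad(\nu>0). \tag{6}$$

The inequality comes from completing the square, as in [8].

The next lemma is the source of the asymmetry between the two kinds of steps.

**Lemma 1** *At every step of Algorithm 1, at least one of the following holds:*

- (A) $|B|\le|B(1)|$;
- (B) $\rho>0$ *and* $0<B\le\min\{B^{DY},B(t)\}$.

*Proof* Suppose that $|B|>|B(1)|$. If $B<0$, then $B<B(1)$, and (3) gives $B^{DY}\le B<0$, which is impossible. So $B>|B(1)|$, and (3) shows that $B^{DY}$ and $B(t)$ are both at least $B$. Finally, $B(t)>B(1)$ forces $\rho>0$ by (5). □

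For $f\in\mathcal F_{\mu,L}$ we use the standard inequalities [13, Sect. 2.1]

$$\|y\|^2\le L\,s^Ty,\qquad (y-\mu s)^T(y-Ls)\le0,\qquad 2\mu(f(x)-f^*)\le\|g(x)\|^2\le2L(f(x)-f^*). \tag{7}$$

**Theorem 1** *Let $t^*=(\sqrt L-\sqrt\mu)^2/4$.*

1. *If $f\in\mathcal F_{\mu,L}$ and $t>t^*$, all directions of Algorithm 1 are descent directions.*
2. *If $f\in\mathcal F_{\mu,L}$ and $t\ge L/2$, then $p_k\ge\frac12\|g_k\|^2$ for all $k$. For $t=\infty$ this holds for every differentiable $f$.*
3. *Let $\mu>0$ and $1<t<t^*$. For any $\delta$ and $\sigma$, there is a run on a quadratic in two variables, with eigenvalues $\mu$ and $L$, for which $g_2^Td_2>0$.*

*Proof* By (3) and (4), $p_{k+1}$ is the median of $G/r$, $P(1)$ and $P(t)$, and $P(1)\le P(t)$. For finite $t$, part 2 follows from (6), (7) and $r<2$. For $t=\infty$ the median is at least $G/r$.

The value $P(t)$ is unchanged when $s$ and $y$ are scaled together, so take $\|s\|=1$. Write $y=hs+y_\perp$ and $g=bs+g_\perp$, with $y_\perp$ and $g_\perp$ orthogonal to $s$. Then $h>0$ and

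$$P(t)=\|g_\perp\|^2-\frac bh\,g_\perp^Ty_\perp+\frac th\,b^2.$$

This quadratic form in $g$ is positive definite if $\|y_\perp\|^2/h<4t$, and it takes negative values if $\|y_\perp\|^2/h>4t$. By (7),

$$\frac{\|y_\perp\|^2}h\le\frac{(h-\mu)(L-h)}h\le4t^*. \tag{8}$$

This proves part 1.

For part 3, let $f(x)=\frac12x^TAx$ with $A=\operatorname{diag}(\mu,L)$. Choose a unit vector $v$ with $v^TAv=\sqrt{\mu L}$. For $s=v$ and $y=Av$, both inequalities in (8) are equalities. So there is a vector $z$, not parallel to $v$, such that $P(t)<0$ whenever $g$ is a nonzero multiple of $Az$ and the line $\mathbb Rs$ is close to $\mathbb Rv$.

Choose $x_0\ne0$ with $g_0^TAv=0$. Since $g_0$ is not an eigenvector, an exact first step gives $0\ne x_1\in\mathbb Rv$. The relations $d_1^Ty_0=0$ and $g_1^Td_1=-\|g_1\|^2$ then give

$$d_1=-c_0x_1,\qquad c_0=\|Av\|^2/v^TAv>4t^*.$$

Now take instead a first step with small $\rho_0\neq0$. By (3), $\beta_0=\beta_0^{DL}(\nu)$ for some $\nu\in[1,t]$, so $d_1^Ty_0=-\nu g_1^Ts_0$. If $d_1=-cx_1$, this forces $c=\nu\le t$. That is impossible for small $\rho_0$, by continuity and $c_0>t$.

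Hence the line $x_1+\mathbb Rd_1$ meets $\mathbb Rz$ at a point $x_2\ne0$, and $x_2\to0$ as $\rho_0\to0$. The steps to $x_1$ and $x_2$ tend to exact steps, so they satisfy (2) for small $\rho_0$. At $x_2$ we have $P(1)\le P(t)<0$, and therefore $p_2<0$. □

**Remark 1** The descent theorems of [5] treat the case $0<\theta_k<1$. Theorem 1 shows that the complete algorithm needs more than $t>1$. For example, $t=300$ can fail when $\mu=1$ and $L=36^2$, however small $\sigma$ is.

## 3 Convergence analysis

**Assumption 1** The function $f\in\mathcal F_{\mu,L}$ is bounded below, $L\ge1$, and the parameter $t\in(1,\infty]$ satisfies $t\ge L/2$.

The condition $L\ge1$ comes from the fixed number $1$ in (3). It can always be met by enlarging $L$. We set

$$\Delta_k=f(x_k)-f^*,\qquad a=\frac{\delta\mu}L,\qquad X_k=\frac{L\ell_k}{(1-\rho_k)\|g_{k+1}\|^2},\qquad H_N=\sum_{k<N}\frac1{\max\{L,t\rho_k\}}.$$

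We do not bound the angle of each direction. Instead, we show that suitable steps with little progress reduce $U_k$, and then we sum logarithms. The quantity $U_k$ is the one used in [1]. The summation is in the spirit of the analysis of BFGS by Byrd and Nocedal [14].

**Lemma 2** *Let $f\in\mathcal F_{\mu,L}$. Consider a step (1), (2) along a descent direction, with any $\beta_k$ for which $p_{k+1}\ge G/2$. Then*

$$\ell\ge\frac r{LU_k},\qquad \frac{U_{k+1}}{U_k}\le X+\Big(\frac B{p_{k+1}}\Big)^2. \tag{9}$$

*If also $|B|\le|B(\nu)|$ for some $\nu\ge0$, and $Z=X\max\{1,\nu|\rho|/L\}$, then*

$$\frac{U_{k+1}}{U_k}\le9Z(1+Z)\le e^{-1}(1+Z)^{11}. \tag{10}$$

*Proof* By (7), $r^2=(y^Tu)^2\le\|y\|^2U_k\le Lr\ell U_k$. This is the first inequality in (9), and it can be written as $1/G\le XU_k$. From (4),

$$U_{k+1}=\frac{2p_{k+1}-G}{p_{k+1}^2}+\frac{B^2}{p_{k+1}^2}U_k\le\frac1G+\frac{B^2}{p_{k+1}^2}U_k,$$

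which gives the second.

Next, $|g^Ty|/r\le\sqrt{GLr\ell}/r=G\sqrt X$ and $\nu|\rho|\ell/r\le GZ$. Hence $|B|/p_{k+1}\le2(\sqrt Z+Z)$, and

$$U_{k+1}/U_k\le Z+8Z+8Z^2\le9Z(1+Z).$$

Finally, the minimum of $(1+Z)^{10}/Z$ over $Z>0$ is $9(10/9)^{10}>9e$. □

**Lemma 3** *Under Assumption 1, every step of Algorithm 1 satisfies*

$$\log\frac{U_{k+1}}{U_k}\le12\log(1+X_k)-\frac L{\max\{L,t\rho_k\}}. \tag{11}$$

*Proof* Lemma 2 applies by Theorem 1. Let $\vartheta=L/\max\{L,t\rho\}\in[0,1]$.

In case (A) of Lemma 1, use (10) with $\nu=1$. Since $|\rho|\le L$, we have $Z=X$, and (11) follows.

In case (B) we have $0<rB\le G$, that is, $0<B\le p_{k+1}$. So (9) gives

$$\log(U_{k+1}/U_k)\le\log(1+X).$$

This is enough if $t=\infty$, because then $\vartheta=0$. For finite $t$, (10) with $\nu=t$ also gives

$$\log(U_{k+1}/U_k)\le11\log(1+X/\vartheta)-1.$$

Add these two bounds with weights $1-\vartheta$ and $\vartheta$. By concavity, $\vartheta\log(1+X/\vartheta)\le\log(1+X)$, and (11) follows. □

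**Theorem 2** *Under Assumption 1, every run of Algorithm 1 satisfies*

$$H_N\min_{k\le N}\|g_k\|^2\le\frac{25\,\Delta_0}{\delta}. \tag{12}$$

*If $\mu>0$, then also*

$$\Delta_N\le2\Delta_0\exp\Big(-\frac{\delta\mu}{12}H_N\Big), \tag{13}$$

$$\Delta_N\le\Delta_0\,(N+1)^{-a/12}. \tag{14}$$

*Proof* We have $U_0=\|g_0\|^{-2}$ and $U_N\ge\|g_N\|^{-2}\ge1/(2L\Delta_0)$. Summing (11) therefore gives

$$LH_N\le12\sum_{k<N}\log(1+X_k)+\log\frac{2L\Delta_0}{\|g_0\|^2}. \tag{15}$$

By (2) and $1-\rho_k>\frac12$,

$$\Delta_k-\Delta_{k+1}\ge\delta\ell_k\ge\frac\delta{2L}X_k\|g_{k+1}\|^2. \tag{16}$$

Let $\gamma=\min_{k\le N}\|g_k\|^2$. By (16), the right side of (15) is at most $(24/\delta+2)L\Delta_0/\gamma$. This proves (12).

Now let $\mu>0$ and $E_N=\log(\Delta_0/\Delta_N)$. From (7) and (16),

$$\Delta_k/\Delta_{k+1}\ge1+aX_k\ge(1+X_k)^a.$$

Hence

$$\sum_{k<N}\log(1+X_k)\le E_N/a. \tag{17}$$

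So (15) gives $LH_N\le12E_N/a+\log\kappa$. Since $a\log\kappa/12<\log2$, we obtain (13).

For (14), put $\phi_k=\Delta_k/\Delta_0$ and $m=12/a$. By (11) and (17), $U_k\le U_0\phi_k^{-m}$. Then (2), (9) and (7) give

$$\phi_k-\phi_{k+1}\ge\frac{\delta}{2LU_k\Delta_0}\ge a\phi_k^m.$$

The function $\phi\mapsto\phi^{1-m}$ is convex, so $\phi_{k+1}^{1-m}-\phi_k^{1-m}\ge(m-1)a\ge1$. Summing proves (14). □

**Corollary 1** *Let Assumption 1 hold with $\mu>0$, and let $M_N$ of the first $N$ steps overshoot. Then*

$$\Delta_N\le2\Delta_0\,e^{-aM_N/12}.$$

*If the line search is random and each step overshoots with conditional probability at least $\omega$, given the past, then $\mathbb E\,\Delta_N\le2\Delta_0\,e^{-\omega aN/13}$. Neither bound depends on $t$.*

*Proof* The first bound follows from (13) and $H_N\ge M_N/L$. For the second, count any steps after termination as overshooting. Successive conditioning gives $\mathbb E\,e^{-aM_N/12}\le(1-\omega(1-e^{-a/12}))^N$, and $1-e^{-a/12}\ge a/13$. □

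**Remark 2** Bounds (12) and (13) hold with $H_N=N/L$, for all strong Wolfe steps, for two other kinds of method:

- DL with parameters $\|y_k\|^2/(2s_k^Ty_k)\le t_k\le L/\sigma$. This includes the untruncated formula of Hager and Zhang [8].
- The hybrid $\max\{0,\min\{\beta_k^{HS},\beta_k^{DY}\}\}$ of Dai and Yuan [15].

Indeed, (4)–(6) give $p_{k+1}\ge G/2$ in both cases, and (10) applies with $Z=X$, using $\nu=t_k$ or $\nu=0$. In particular, DL does well when $t$ is tuned to $L$. The advantage of HBGG over DL, proved next, concerns large $t$.

## 4 Comparison with the DY and DL methods

For a method $\mathrm M$ and $\omega\in[0,1]$, define the worst asymptotic factor

$$q_\omega^{\mathrm M}=\sup\ \limsup_{N\to\infty}\Delta_N^{1/N}.$$

The supremum is over all dimensions, all $C^2$ functions in $\mathcal F_{\mu,L}$, and all infinite runs (1), (2) with $\liminf M_N/N\ge\omega$. Thus $\omega=0$ allows every strong Wolfe line search. Put

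$$\bar q(t)=1-\frac{(1+\sigma)\mu}{\mu+\sigma t}.$$

**Theorem 3** *Let $0<\mu<L$, $L\ge1$ and $\delta\le\frac14$. Let $t$ be finite, with $t\ge L/2$ and $t>\max\{1,2\mu\}$.*

1. *For every $\omega\in(0,1]$,*
$$q_\omega^{HBGG}\le e^{-\omega\delta\mu/(12L)},\qquad q_\omega^{DL}\ge\bar q(t),\qquad q_\omega^{DY}=1.$$
2. *We have $q_0^{HBGG}\ge\bar q(t)$. Moreover, as $t\to\infty$ with $\mu,L,\delta,\sigma$ fixed,*
$$q_0^{HBGG}=1-\frac{(1+\sigma)\mu}{\sigma t}+o\Big(\frac1t\Big).$$

*Proof* The first inequality of part 1 is Corollary 1. Steps 1–4 prove the three lower bounds, using spirals of the kind found by Powell [6]. The main task is to reach these spirals from $d_0=-g_0$. Step 5 proves the upper bound in part 2.

*Step 1: steps on an isotropic quadratic.* Fix $\lambda\in(\mu,L)$ with $\lambda<(1-\sigma)t$. Identify $\mathbb R^2$ with $\mathbb C$, let $Q(x)=\frac\lambda2|x|^2$, and put

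$$\tau_k=\operatorname{Im}(-\lambda\bar x_ku_k)=\operatorname{Im}(-\lambda\bar x_{k+1}u_k).$$

If $g_{k+1}=\lambda(1+i\epsilon)x_{k+1}$ with $\epsilon$ real, then (4) gives

$$\tau_{k+1}=\frac B{p_{k+1}}\,\tau_k+\frac G{p_{k+1}}\,\frac\epsilon{1+\epsilon^2}. \tag{18}$$

For DY, $B/p_{k+1}=1$ and $G/p_{k+1}=r$.

Consider a step on $Q$ with a prescribed ratio $0<|\rho|\le\sigma$. Here $-\lambda\bar x_ku_k=1+i\tau$ and $-\lambda\bar x_{k+1}u_k=\rho+i\tau$. Hence $\lambda\ell U_k=r$, $GU_k=\rho^2+\tau^2$, and

$$\frac{Q(x_{k+1})}{Q(x_k)}=\frac{\rho^2+\tau^2}{1+\tau^2}\in(0,1). \tag{19}$$

The decrease in $Q$ is $(1+\rho)\ell/2>\delta\ell$, so (2) holds, with the first inequality strict. Since $y=\lambda s$, (5) becomes

$$B(\nu)=\frac{(\nu-\lambda)\rho\ell}r,\qquad B^{DY}=B(T(\rho,\tau)),\qquad T(\rho,\tau)=\frac{\lambda(\rho+\tau^2)}{\rho(1-\rho)}. \tag{20}$$

Define $\tau_*>0$ by $\tau_*^2=\sigma((1-\sigma)t-\lambda)/\lambda$. Then $T(\sigma,\tau_*)=t$ and

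$$\frac{\sigma^2+\tau_*^2}{1+\tau_*^2}=1-\frac{(1+\sigma)\lambda}{\lambda+\sigma t}. \tag{21}$$

The right side tends to $\bar q(t)$ as $\lambda\downarrow\mu$.

*Step 2: starting the run.* Let $\chi$ be a smooth function supported in the unit disc and equal to $1$ near $0$. A *tilt* at $z\ne0$ adds to the objective the function

$$\lambda\epsilon\,(iz)^T(x-z)\,\chi\Big(\frac{x-z}{c|z|}\Big).$$

It keeps the value at $z$ and changes the gradient there from $\lambda z$ to $\lambda(1+i\epsilon)z$. Its Hessian is $O(\lambda|\epsilon|/c)$, uniformly in $z$. So $Q$ plus finitely many tilts with disjoint supports is a $C^\infty$ member of $\mathcal F_{\mu,L}$, provided that each ratio $|\epsilon|/c$ is small.

We use $\rho_k=-\sigma$ for DY and DL, and $\rho_k\in(0,\sigma]$ for HBGG. Call $\tau$ *reachable* if some objective of the above form has a run $x_0,\dots,x_k$ such that:

- the moduli $|x_j|$ are positive and strictly decreasing;
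- all tilts are supported in $|x|>|x_k|$;
- $d_k$ is a descent direction and $\tau_k=\tau$.

Place a tilt with small support at $x_0=1$, so that $\tau_0=\epsilon/(1+\epsilon^2)$, and take one step with $|\rho_0|=\sigma$. At $\epsilon=0$, (4), (5) and (20) give $B\ne0$ and $p_1>0$ for all three methods. For HBGG this is because $B$ lies between the positive numbers $B^{DY}$ and $B(t)$. By continuity and (18), a suitable sign of $\epsilon$ gives arbitrarily small reachable values $\tau>0$.

*Step 3: the DL method.* Continue from such a value on $Q$. All directions are descent directions, since $\rho B>0$. Let $\xi_k=\tau_*/|\tau_k|$. By (18) and (20),

$$\xi_{k+1}=w\,\xi_k+\frac{1-w}{\xi_k},\qquad w=\frac{\sigma t}{t-\lambda}\in(0,1).$$

This continuous map strictly decreases $|\log\xi|$ unless $\xi=1$. Hence $\xi_k\to1$, and the ratio (19) tends to (21). Every step overshoots, so $q_\omega^{DL}\ge\bar q(t)$.

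*Step 4: the DY and HBGG methods.* Let $I=(0,\infty)$ for DY and $I=(0,\tau_*)$ for HBGG. Let $\hat\tau$ be the supremum of the reachable values in $I$. We claim that $\hat\tau=\sup I$.

Suppose instead that $\hat\tau\in I$. For DY keep $\rho=-\sigma$. For HBGG choose $\rho\in(0,\sigma]$ with $1<T(\rho,\hat\tau)<t$. This is possible because $T(\sigma,\hat\tau)<t$ and $T(\rho,\hat\tau)\to\infty$ as $\rho\downarrow0$.

Start from a reachable value $\tau$. Take two DY steps with this ratio $\rho$, prescribing

$$g_{k+1}=\lambda(1+i\epsilon)x_{k+1},\qquad g_{k+2}=\lambda x_{k+2}.$$

Each step length solves a linear equation with nonzero coefficient. Up to rotation and dilation, which affect neither (2) nor (3), the two steps depend only on $(\tau,\epsilon)$, and they do so continuously.

At $(\hat\tau,0)$ they are steps on $Q$. Thus $|x_k|>|x_{k+1}|>|x_{k+2}|>0$, and the decrease conditions are strict. In the HBGG case, (20) also gives $B(1)<B^{DY}<B(t)$ at both steps, so (3) selects DY. These strict inequalities persist near $(\hat\tau,0)$.

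Fix a small $c$, and then a small $\epsilon>0$. For all $\tau$ near $\hat\tau$, one tilt at $x_{k+1}$, supported in $|x_{k+2}|<|x|<|x_k|$, realizes the prescribed gradients and leaves the earlier steps unchanged. By (18), $\tau+r\epsilon/(1+\epsilon^2)$ is reachable. For $\tau$ close to $\hat\tau$, this value lies in $I$ and exceeds $\hat\tau$. This contradiction proves the claim.

Now continue forever on $Q$ with $|\rho_k|=\sigma$. DY keeps $\tau$ constant, and $\tau$ can be arbitrarily large. So (19) gives $q_\omega^{DY}=1$.

For HBGG take a reachable $\tau$ just below $\tau_*$. Then $1<T(\sigma,\tau)<t$, so every later step is a DY step and $\tau$ stays constant. By (19) and (21), $q_0^{HBGG}\ge\bar q(t)$.

*Step 5: the matching upper bound.* Fix $\varepsilon\in(0,1)$, and consider any infinite HBGG run on a $C^2$ function in $\mathcal F_{\mu,L}$. Call a step *small* if

$$t(1+\rho)\ell\le(1-\varepsilon)\frac{1+\sigma}\sigma\,G.$$

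A small step has $X\le2L/(\sigma t)$ and $t\rho\ell\le(1-\varepsilon)G$. We claim that it satisfies $U_{k+1}/U_k\le e^{-\varepsilon/8}$, once $t$ is large in terms of $L$, $\sigma$ and $\varepsilon$.

In case (A) this follows from (10) with $Z=X$. In case (B), for large $t$,

$$rB\le(\sqrt X+1-\varepsilon)G\le(1-\varepsilon/2)G,\qquad p_{k+1}\le G/r\le2G.$$

Hence $1-B/p_{k+1}=(G-rB)/p_{k+1}\ge\varepsilon/4$, and (9) proves the claim.

Let $S_N$ be the number of small steps among the first $N$. Apply (11) to the other steps, and use (17) and $U_N/U_0\ge1/\kappa$. This gives

$$\frac\varepsilon8S_N\le\frac{12}aE_N+\log\kappa. \tag{22}$$

By (14), the iterates converge to the minimizer. Since $f$ is $C^2$ and $\mu\|s\|^2\le r\ell$, the trapezoidal rule gives

$$\Delta_k-\Delta_{k+1}=(1+o(1))\,\frac{(1+\rho_k)\ell_k}2\qquad(k\to\infty).$$

By (7), a step that is not small therefore satisfies

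$$\log\frac{\Delta_k}{\Delta_{k+1}}\ge\eta-o(1),\qquad \eta=\log\Big(1+(1-\varepsilon)\frac{(1+\sigma)\mu}{\sigma t}\Big).$$

So $E_N\ge\eta(N-S_N)-o(N)$, and (22) yields

$$\liminf_{N\to\infty}\frac{E_N}N\ge\frac\eta{1+96\eta/(a\varepsilon)}.$$

The right side does not depend on the function or the run. Let $t\to\infty$ and then $\varepsilon\to0$. Together with $q_0^{HBGG}\ge\bar q(t)$, this proves part 2. □

**Remark 3** DL also has no analogue of the $t$-independent bound (14). Take a strongly convex quadratic, a gradient $g_0$ that is not an eigenvector, and $\rho_k=\sigma$ for all $k$. By (4), (5) and induction, $B\to\infty$ and $u_k\to\sigma^{-k}u_0$ as $t\to\infty$. So for each fixed $N$, the iterate $x_N$ approaches the first search line, which does not contain the minimizer.

## 5 Conclusion

The Newton-based hybrid of DY and DL is the median of three formulas. On $\mathcal F_{\mu,L}$ it is a descent method for $t>(\sqrt L-\sqrt\mu)^2/4$, and it can fail below this threshold. For $L\ge1$ and $t\ge L/2$, the parameter enters our rate only at undershooting steps.

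If a fixed fraction of the steps overshoot, one can take $t=\infty$ and keep a complexity of order $\kappa\log(1/\varepsilon)$. Under the hypotheses of Theorem 3, the hybrid with large $t$ then has a strictly better worst-case rate than both parents. This is consistent with the experiments in [5]. If all steps may undershoot, the worst asymptotic cost per digit grows linearly in $t$, and Theorem 3 gives its exact leading constant.

We have not shown that the factor $\kappa$ is optimal for this method, and we make no convergence claim for nonconvex functions.
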